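# Kernel Information Augmentation: A Counterexample and a Corrected Variance Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel information augmentation (KIA) updates sliced inverse regression (SIR) by smoothing the covariates on the estimated index. The main theorem of the paper introducing it asserts a variance reduction with coefficient $3n/(4N)$, where $n$ of the $N$ observations are labeled. This theorem cannot be proved as stated, because a distribution on four points refutes it. We give a short proof of a corrected formula for standardized covariates, under the linearity and constant variance conditions and added regularity conditions on the kernel and the covariates. These conditions allow standard Gaussian covariates. The formula shows that KIA increases the asymptotic variance. When SIR uses the true covariance, an update in the opposite direction attains the coefficient $3n/(4N)$, with a corrected matrix factor. This update needs neither a kernel nor the added conditions.

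## 1 Introduction

Many regression problems have a $p$ dimensional covariate $X$ that acts on the response $Y$ only through $d<p$ linear combinations $\beta^TX$. Sufficient dimension reduction estimates their span without a model for $Y$. Two standard methods are SIR [8] and sliced average variance estimation (SAVE) [3]. Both rely on the linearity condition, that $E(X\mid\beta^TX)$ is linear. SAVE also relies on the constant variance condition, that $\mathrm{cov}(X\mid\beta^TX)$ is nonrandom.

The effect of these conditions on efficiency is delicate. Ma and Zhu [10] showed that using them can cost efficiency even when they hold. Ma, Jiang and Henmi [9] explained this geometrically and constructed estimators that benefit from them. The KIA paper [1] proposes to fit a projection to the kernel regression of $X$ on the SIR index. Its Theorem 1 states that the resulting $\hat\beta$ satisfies

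$$
n[\mathrm{var}\{\mathrm{vecl}(\hat\beta)\}-\mathrm{var}\{\mathrm{vecl}(\hat\beta_{\rm sir})\}]
=-\frac{3n}{4N}(\beta^T\beta)^{-1}\otimes(Q_LQ_L^T)^{-1}+o_p(1). \tag{1}
$$

*Does the update have this effect?* It does not, so we cannot supply a proof of (1). We prove the following instead.

- A four-point distribution satisfies the hypotheses of [1] and violates (1), whether SIR uses the true or the sample covariance (Proposition 1).
- Under added regularity conditions, the coefficient $-3/4$ becomes $+5/4$ for the true covariance and $+1/4$ for the sample covariance. The factor $(\beta^T\beta)^{-1}$ becomes $\beta^T\beta$ (Theorem 1). The counterexample shows that some added condition is necessary.
- For SIR with the true covariance, a kernel-free update attains $-3/4$ with the corrected factor, without the added conditions (Theorem 2).

Both theorems come from one observation. To first order, each update adds a multiple $t$ of the same mean zero statistic to SIR, so the variance changes by a quadratic in $t$. KIA has $t=1/2$, whereas the coefficient $-3/4$ arises at $t=-1/2$.

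The tools have earlier sources. Adding a mean zero statistic is the method of control variates [7]; see [2] for variance reduction by unlabeled data in linear regression. First order expansions of SIR are classical [6, 14], and we derive the one we need. Our bound on the column sums of kernel weights is the covering argument from the theory of universal consistency [4, 11, 12]. For a different single-index estimator, Xu et al. [13] also exchange kernel sums and condition on the index, and they find a whitening term of the same form as our statistic. The version of [1] available to us contains no proofs, so we do not locate the error in its derivation.

**Notation and normalization.** A $p\times d$ matrix $b$ is *normalized* if its upper $d\times d$ block is the identity. Its lower block is $b_L$, and $\mathrm{vecl}(b)=\mathrm{vec}(b_L)$. The parameter $\beta$ and all its estimators are normalized. We write $[A]$ for the normalized matrix with the same column space as $A$.

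Put $J=(0,I_{p-d})$ and $C_b=(-b_L,I_{p-d})$. For normalized $b$ and $b'$,

$$
C_bb=0,\qquad C_bb'=b'_L-b_L,\qquad C_bJ^T=I.
$$

As in [1], $EX=0$ and $\mathrm{cov}(X)=I$ throughout. Let $P_b=b(b^Tb)^{-1}b^T$, $P=P_\beta$, $Q=I-P$, $Q_L=JQ$, $C=C_\beta$ and $B=\beta^T\beta$. Since $Q=C^T(CC^T)^{-1}C$, we have $Q_LQ_L^T=(CC^T)^{-1}$. Define

$$
U=\beta^TX,\qquad V=CX,\qquad \xi_k=\frac1k\sum_{i=1}^kV_iU_i^T,\qquad S=\frac1N\sum_{i=1}^NX_iX_i^T,
$$

$$
\Omega=B\otimes CC^T=(\beta^T\beta)\otimes(Q_LQ_L^T)^{-1}.
$$

Limits are taken as $n\to\infty$, with $p,d$ fixed and any $N=N(n)\ge n$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

Suppose $\mathrm{vecl}(\tilde\beta)-\mathrm{vecl}(\beta)$ is a fixed linear combination of centered averages over the first $n$ and $N$ observations, up to $o_p(n^{-1/2})$. Then $\mathrm{avar}(\tilde\beta)$ denotes the covariance of that combination. If $n/N$ converges, $n\,\mathrm{avar}(\tilde\beta)$ converges to the covariance of the normal limit.

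## 2 Kernel Information Augmentation on Sliced Inverse Regression

### 2.1 The algorithms and their properties

The data are independent copies $(X_i,Y_i)$ of $(X,Y)$, $i\le N$, with $Y_i$ observed only for $i\le n$. Divide the labeled observations into slices according to their responses. Let $\hat x_i$ be the mean of $X$ in the slice containing $i$, minus its mean over all labeled observations. Then $\hat\beta_{\rm sir}$ spans the leading $d$ dimensional eigenspace of

$$
\Sigma_n^{-1}\hat\Gamma,\qquad \hat\Gamma=\frac1n\sum_{i=1}^n\hat x_i\hat x_i^T.
$$

We set $\theta=1$ if $\Sigma_n$ is the true covariance $I$. We set $\theta=0$ if it is the sample covariance of the first $k$ covariates, where $k=n$ or $k=N$.

For a kernel $K$ and bandwidth $\mathbf h=\mathrm{diag}(h_1,\dots,h_d)$, the Nadaraya–Watson fitted values are

$$
\psi_j(b)=\frac{\sum_{i=1}^NK\{\mathbf h^{-1}b^T(X_i-X_j)\}X_i}{\sum_{i=1}^NK\{\mathbf h^{-1}b^T(X_i-X_j)\}}.
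$$

The KIA estimator $\hat\beta$ minimizes, over $b$,

$$
\sum_{j=1}^N|\psi_j(\hat\beta_{\rm sir})-P_bX_j|^2. \tag{2}
$$

Algorithm 1 of [1] is offered as a way to minimize (2), but it defines a different estimator, which we call $\hat\beta_{\rm alg}$. This estimator spans the leading $d$ dimensional invariant subspace of $M_cS_c^{-1}$. Here $M_c$ is the sample cross-covariance of $\psi_j(\hat\beta_{\rm sir})$ with $X_j$, and $S_c$ is the sample covariance of all the $X_j$. We treat both estimators.

The basic assumption is the usual setting of SIR.

**(C0)** $Y$ is independent of $X$ given $U$, $E(X\mid U)=PX$, and $\mathrm{cov}(X\mid U)=Q$. The slices depend only on the responses and are $o(n)$ in number. For a fixed function $s$, the vectors $m_i=E\{U_i\mid s(Y_i)\}$ satisfy $n^{-1}\sum_{i\le n}|\beta^T\hat x_i-m_i|^2=o_p(1)$, and $G=E(m_1m_1^T)$ is nonsingular.

For a fixed finite partition, $s$ is the slice label and the convergence follows from the law of large numbers. Nonsingularity of $G$ says that SIR identifies $\beta$. For the kernel step we use three more conditions.

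**(C1)** $K$ is symmetric and nonnegative, integrates to one, and has $K(0)>0$. Its support is compact and convex, and $K$ is Lipschitz on that support.

**(C2)** Each $h_l$ has exact order $n^{-\kappa}$, where $0<\kappa<1/(2d)$.

**(C3)** All moments of $X$ are finite. For normalized $b$ near $\beta$, the index $b^TX$ has a density $f_b$ that is bounded and Lipschitz uniformly in $b$. Moreover, $|E(C_bX\mid b^TX)|\le|b-\beta|F(X)$ for a function $F$ with $EF(X)^2<\infty$.

Relative to [1], we have added the positivity and convexity requirements in (C1), the exact order in (C2), and (C3). We have dropped the requirement $\kappa>1/4$, which is compatible with $\kappa<1/(2d)$ only when $d=1$. Standard Gaussian covariates satisfy (C3) with $F=0$.

**Theorem 1.** *Under (C0)–(C3),*

$$
\hat\beta_L=\hat\beta_{{\rm sir},L}+\tfrac12\xi_N+o_p(n^{-1/2}),\qquad
\hat\beta_{{\rm alg},L}=\hat\beta_{{\rm sir},L}+\xi_N+o_p(n^{-1/2}).
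$$

*Consequently,*

$$
n\{\mathrm{avar}(\hat\beta)-\mathrm{avar}(\hat\beta_{\rm sir})\}=\Big(\frac14+\theta\Big)\frac nN\,\Omega,
$$

$$
n\{\mathrm{avar}(\hat\beta_{\rm alg})-\mathrm{avar}(\hat\beta_{\rm sir})\}=(1+2\theta)\frac nN\,\Omega.
$$

Both differences are positive definite. Under these conditions, (1) therefore holds for asymptotic variances only when $n/N\to0$, in which case both sides vanish in the limit. All proofs are in the Appendix.

### 2.2 A four-point counterexample

Take $p=2$, $d=1$, $N=n$ and $\beta=(1,0)^T$. Let $U$ be a uniform random sign. Independently, let $Z$ equal $2$ with probability $1/5$ and $-1/2$ with probability $4/5$. Set

$$
X=(U,UZ)^T,\qquad Y=U,\qquad K(t)=(1-|t|)_+,\qquad h_1=n^{-1/3},
$$

and use the two values of $Y$ as slices. Since $EZ=0$ and $EZ^2=1$, condition (C0) holds. The kernel and bandwidth conditions of [1] also hold. The right side of (1) tends to $-3/4$.

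SIR is undefined only on an event of exponentially small probability, where we give it any fixed value.

**Proposition 1.** *In this example the following hold.*

*(a) With the sample covariance, $\hat\beta_{\rm sir}=\beta$ whenever it is defined.*

*(b) With the true covariance, $\sqrt n\,\hat\beta_{{\rm sir},L}\Rightarrow W$ and $n^{1/6}\hat\beta_L\Rightarrow-\frac3{10}|W|$, where $W$ is standard normal.*

In case (a), formula (1) would give $\hat\beta$ a negative variance, however $\hat\beta$ is computed. In case (b), KIA loses root-$n$ consistency, so (C3) cannot simply be deleted from Theorem 1.

The contradiction in (a) has a Gaussian counterpart. Take $X\sim N(0,I_2)$, $Y=\mathrm{sign}(U)$, $N=n$ and the same $\beta$. Then $G=2/\pi$. With the sample covariance, expansion (3) below gives $n\,\mathrm{avar}(\hat\beta_{\rm sir})=\pi/2-1$, which is less than $3/4$.

## 3 Reversed Augmentation

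### 3.1 The algorithm and its properties

When $\theta=1$, the error of SIR is positively correlated with $\xi_N$, so this statistic should be subtracted. One matrix multiplication does this. For a fixed real $t$, define

$$
\tilde\beta_t=\big[\{I+t(S-I)\}\hat\beta_{\rm sir}\big].
$$

**Theorem 2.** *Under (C0) alone,*

$$
n\{\mathrm{avar}(\tilde\beta_t)-\mathrm{avar}(\hat\beta_{\rm sir})\}=(t^2+2\theta t)\frac nN\,\Omega.
$$

*In particular, if SIR uses the true covariance, then*

$$
n\{\mathrm{avar}(\tilde\beta_{-1/2})-\mathrm{avar}(\hat\beta_{\rm sir})\}
=-\frac{3n}{4N}(\beta^T\beta)\otimes(Q_LQ_L^T)^{-1}.
$$

*If (C1)–(C3) also hold, the reflected KIA estimator $2\hat\beta_{\rm sir}-\hat\beta$ equals $\tilde\beta_{-1/2}+o_p(n^{-1/2})$.*

Because $\beta^T\beta=I+\beta_L^T\beta_L\succeq(\beta^T\beta)^{-1}$, this reduction is at least as large as the one asserted in (1). The two agree when $\beta_L=0$. For $\theta=1$ the best choice is $t=-1$, which gives the reduction $(n/N)\Omega$. For $\theta=0$ no choice of $t$ improves on SIR.

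### 3.2 Application to SAVE

Fix finitely many slices with probabilities $p_s>0$. In the labeled sample, let $\hat p_s$ be the slice proportions, $\hat\Sigma_s$ the covariances within slices, and $\hat\Sigma$ the overall covariance. Let $\hat\beta_{\rm save}$ span the leading $d$ dimensional eigenspace of $\Sigma_n^{-1}\sum_s\hat p_s(\hat\Sigma-\hat\Sigma_s)^2$.

**Theorem 3.** *For these slices, replace nonsingularity of $G$ in (C0) by the requirement that $\sum_sp_s\{I-\mathrm{cov}(X\mid s)\}^2$ has rank $d$. Then Theorems 1 and 2 hold with SAVE in place of SIR, under their respective remaining conditions.*

Theorem 2 of [1], which asserts (1) for SAVE, thus needs the same correction.

## 4 Conclusion

The variance reduction (1) is false. Under (C0)–(C3), KIA adds half of a sample cross-moment to the initial estimator and raises its asymptotic variance. When the initial estimator uses the true covariance, subtracting the same amount gives the coefficient $-3/4$, and this can be done under (C0) without smoothing. We make no claim about the experiments in [1] or its theorem on generalized linear models.

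## Appendix: Proofs

### A.1 One eigenspace identity

**Lemma 1.** *Let $H_n\to H$ and $\Sigma_n\to I$ in probability. Suppose $H$ is symmetric, $H\beta=\beta\Lambda$, $CH=\lambda C$, and every eigenvalue of $\Lambda$ exceeds $\lambda$. Let $\gamma$ be the normalized basis of the invariant subspace of $\Sigma_n^{-1}H_n$ for its $d$ eigenvalues with largest real parts. For any normalized $b$ tending to $\beta$ in probability,*

$$
(\gamma_L-b_L)(\Lambda-\lambda I)=C_bH_nb-C_b\Sigma_nb\Lambda+o_p(|C_bH_nb|+|C_b\Sigma_nb|).
$$

*Proof.* The spectral projection of an isolated group of eigenvalues is continuous. Hence $\gamma\to\beta$, and $H_n\gamma=\Sigma_n\gamma\Lambda_n$ with $\Lambda_n\to\Lambda$, in probability. Substitute $\gamma=b+J^T\Delta$ and multiply by $C_b$:

$$
(C_b\Sigma_nJ^T)\Delta\Lambda_n-(C_bH_nJ^T)\Delta=C_bH_nb-C_b\Sigma_nb\Lambda_n.
$$

The left side is $\Delta(\Lambda-\lambda I)+o_p(|\Delta|)$, and $\Lambda-\lambda I$ is invertible. ∎

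### A.2 Proof of Proposition 1

Use subscripts $\pm$ for the two slices. The range of $\hat\Gamma$ is spanned by $\bar X_+-\bar X_-$.

(a) The vector $\Sigma_n\beta$ is the sample covariance of $X$ with $U$, which equals $2\hat p_+\hat p_-(\bar X_+-\bar X_-)$. So the range of $\Sigma_n^{-1}\hat\Gamma$ is spanned by $\beta$.

(b) Here $\hat\beta_{\rm sir}=(1,\alpha)^T$ with $\alpha=(\bar Z_++\bar Z_-)/2$, and $\sqrt n\,\alpha\Rightarrow W$. Put $\omega=|\alpha|/h_1$. Then $n^{1/6}\omega\Rightarrow|W|$, so $\omega=o_p(1)$ and $n^{-1/2}=o_p(\omega)$.

With probability tending to one, the kernel weight of a pair $(i,j)$ is $1-\omega|Z_i-Z_j|$ within a slice and zero across slices. Thus $\psi_j=U_j(1,z_j)^T$, where

$$
z_j=-\omega\,\phi(Z_j)+o_p(\omega),\qquad \phi(z)=E(Z\,|Z-z|).
$$

The remainder is uniform in $j$, because $X_j$ has only four possible values. Also $E\phi(Z)=\frac4{25}\cdot\frac52\cdot(2-\frac12)=\frac35$.

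Let $M=N^{-1}\sum_j\psi_jX_j^T$. Expanding the square shows that (2), divided by $N$, is a constant minus $\mathrm{tr}(P_bH_n)$, where $H_n=M+M^T-S$. So $\hat\beta$ is the leading eigenvector of $H_n$.

We have $H_n\to\mathrm{diag}(1,-1)$ in probability. Since $M_{12}=S_{12}$, its off-diagonal entry is $N^{-1}\sum_jz_j=-\frac35\omega+o_p(\omega)$. Lemma 1 with $b=\beta$ gives $\hat\beta_L=-\frac3{10}\omega+o_p(\omega)$. ∎

### A.3 The variance calculation

**Lemma 2.** *Under (C0), there are square integrable vectors $g_i=g(U_i,Y_i)$ with $E(U_1g_1^T)=B$ such that*

$$
\hat\beta_{{\rm sir},L}-\beta_L=\frac1n\sum_{i=1}^nV_ig_i^T-(1-\theta)\xi_k+o_p(n^{-1/2}). \tag{3}
$$

*Any estimator with $\tilde\beta_L=\hat\beta_{{\rm sir},L}+t\xi_N+o_p(n^{-1/2})$ satisfies*

$$
\mathrm{avar}(\tilde\beta)-\mathrm{avar}(\hat\beta_{\rm sir})=(t^2+2\theta t)\,\Omega/N. \tag{4}
$$

*Proof.* Given all the $(U_i,Y_i)$, the $V_i$ are independent with mean zero and covariance $CC^T$. The conditional expectation of $\mathrm{tr}(C\hat\Gamma C^T)$ is therefore at most $\mathrm{tr}(CC^T)/n$ times the number of slices, and so tends to zero. Also $\beta^T\hat\Gamma\beta\to G$ in probability. Since $\hat\Gamma$ is positive semidefinite, $\hat\Gamma\to\beta B^{-1}GB^{-1}\beta^T$ in probability.

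The $\hat x_i$ are constant on slices and sum to zero, so

$$
C\hat\Gamma\beta=\frac1n\sum_{i\le n}V_i(\beta^T\hat x_i)^T=\frac1n\sum_{i\le n}V_im_i^T+o_p(n^{-1/2}).
$$

The last step holds because the error has conditional second moment $n^{-2}\mathrm{tr}(CC^T)\sum_i|\beta^T\hat x_i-m_i|^2=o_p(1/n)$.

Further, $C\Sigma_n\beta=(1-\theta)\xi_k+o_p(n^{-1/2})$. Lemma 1 with $b=\beta$, $\lambda=0$ and $\Lambda=B^{-1}G$ gives (3), with $g_i=BG^{-1}m_i$. Since $E(U_1m_1^T)=G$, we have $E(U_1g_1^T)=B$.

Conditioning on $(U,Y)$ gives

$$
\mathrm{cov}\{\mathrm{vec}(Vg^T),\mathrm{vec}(VU^T)\}=E(gU^T)\otimes CC^T=\Omega=\mathrm{var}\{\mathrm{vec}(VU^T)\}.
$$

So $\mathrm{vec}(\xi_N)$ has variance $\Omega/N$. Its covariance with the vectorized linear term of (3) is $\Omega/N-(1-\theta)\Omega/N=\theta\Omega/N$. This proves (4). ∎

### A.4 Proof of Theorem 2

For any normalized $b=\beta+O_p(n^{-1/2})$, the convergence $S\to I$ gives

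$$
C_bSb=C_b(S-I)b=C(S-I)\beta+o_p(n^{-1/2})=\xi_N+o_p(n^{-1/2}). \tag{5}
$$

For any matrix $A_n\to I$ in probability, the upper block of $A_nb$ tends to $I$, so

$$
[A_nb]_L-b_L=C_b[A_nb]=C_bA_nb\,\{I+o_p(1)\}. \tag{6}
$$

Take $b=\hat\beta_{\rm sir}$ and $A_n=I+t(S-I)$. Then $\tilde\beta_{t,L}=b_L+t\xi_N+o_p(n^{-1/2})$, and (4) applies. The assertion about the reflected estimator follows by comparison with the expansion in Theorem 1, proved below. ∎

### A.5 The kernel step

The next lemma says that smoothing preserves cross-moments with the index. The estimator $\hat b$ may depend on the data in any way.

**Lemma 3.** *Assume (C1)–(C3), and put $M(b)=N^{-1}\sum_j\psi_j(b)X_j^T$. For any normalized $\hat b=\beta+O_p(n^{-1/2})$, the following hold at $b=\hat b$:*

$$
\frac1N\sum_j|\psi_j(b)-PX_j|^2=o_p(1), \tag{7}
$$

$$
C_b\{M(b)-S\}b=o_p(n^{-1/2}),\qquad C_b\{M(b)^T-S\}b=o_p(n^{-1/2}). \tag{8}
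$$

We use two standard inequalities for independent real variables $\zeta_1,\dots,\zeta_N$.

- *Hoeffding [5].* If each $\zeta_i$ lies in an interval of length $R$, their average differs from its mean by more than $x$ with probability at most $2\exp(-2Nx^2/R^2)$.
- *Marcinkiewicz–Zygmund.* If the $\zeta_i$ are centered and $q\ge2$, then $E|\sum_i\zeta_i|^q\le A_qE(\sum_i\zeta_i^2)^{q/2}$, where $A_q$ depends only on $q$.

*Proof.* It suffices to prove the bounds uniformly on $|b-\beta|\le An^{-1/2}$ for each fixed $A$. Take an $N^{-2}$-net of this ball, with size polynomial in $N$. Call a bound *very likely* if it fails with probability $O(N^{-q})$ for every $q$, uniformly in $b$. Polynomially many such bounds hold simultaneously with probability tending to one.

Fix $0<\nu<\min(\kappa,\frac12-d\kappa)$ and put

$$
h=n^{-\kappa},\qquad \delta=n^{-\nu},\qquad \tau=\frac{\nu}{4d+8},\qquad \ell=N^{\tau/2}.
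$$

Since $N\ge n$, these choices give

$$
\ell N^{-1/2}n^{-\tau}=o(n^{-1/2}),\qquad \frac{\ell^{d+3}}{Nh^d}=o(n^{-1/2}). \tag{9}
$$

The symbol $\lesssim$ hides constants independent of $n$, $N$ and $b$. With probability tending to one, $\max_i|X_i|\le\ell$ and $N^{-1}\sum_i\{|X_i|^4+F(X_i)^2\}\lesssim1$. We work on the intersection of this event with the very likely events below.

For $b$ in the net, write

$$
T_i=b^TX_i,\quad K_{ij}=K\{\mathbf h^{-1}(T_i-T_j)\},\quad D_j=\sum_iK_{ij},\quad w_{ji}=\frac{K_{ij}}{D_j},\quad c_i=\sum_jw_{ji}.
$$

Thus $\psi_j=\sum_iw_{ji}X_i$. The rows of $(w_{ji})$ sum to one, and the $c_i$ are its column sums.

*Step 1: the column sums are close to one.* By (C1), $K$ is bounded below by a positive constant near zero. Partition $\mathbb R^d$ into cubes of a sufficiently small fixed side. Then $D_j$ is at least a constant times the number of points $\mathbf h^{-1}T_i$ in the cube containing $\mathbf h^{-1}T_j$. Each occupied cube therefore contributes $O(1)$ to $\sum_jD_j^{-1}$. A translate of the support of $K$ meets boundedly many cubes, so

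$$
\max_ic_i\lesssim1,\qquad \sum_jD_j^{-1}\lesssim(\ell/h)^d. \tag{10}
$$

Hoeffding's inequality, given $T_j$, makes the bound

$$
|D_j/(N\det\mathbf h)-f_b(T_j)|\lesssim\delta
$$

very likely. Indeed, the bias and the diagonal term total $O\{h+(Nh^d)^{-1}\}=O(\delta)$, and $Nh^{2d}\delta^2$ is at least a positive power of $N$.

Suppose $f_b(T_i)\ge\sqrt\delta$. If $K_{ij}>0$, then $|T_i-T_j|\lesssim h$, and hence $D_i/D_j=1+O(\sqrt\delta)$. By symmetry of $K$,

$$
c_i=\sum_jw_{ij}D_i/D_j=1+O(\sqrt\delta).
$$

For every $r>0$, Chebyshev's inequality gives $\Pr\{f_b(T_i)<\sqrt\delta\}\lesssim r^d\sqrt\delta+r^{-2}$. Choose $r=\delta^{-1/(2d+4)}$. By Hoeffding's inequality, the fraction of indices with $f_b(T_i)<\sqrt\delta$ is very likely $O(\delta^{1/(d+2)})$. Together with (10), this yields

$$
\frac1N\sum_i(c_i-1)^4\lesssim\delta^{1/(d+2)}=n^{-4\tau}. \tag{11}
$$

*Step 2: exchange the sums.* Write $C_bX_i=\mu_i+e_i$, where $\mu_i=E(C_bX_i\mid T_i)$. By (C3), $N^{-1}\sum_i|\mu_i|^2\lesssim1/n$. Given all the $T_i$, the $e_i$ are independent and centered.

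For real weights $u_i$ that depend only on $T_1,\dots,T_N$, the bound

$$
\Big|\sum_iu_ie_i\Big|\le\ell\Big(\sum_iu_i^2\Big)^{1/2} \tag{12}
$$

is very likely. To see this, normalize so that $\sum_iu_i^2=1$. The conditional Marcinkiewicz–Zygmund inequality, applied to each coordinate, bounds the $q$th moment of the left side by a constant times $E\max_i|e_i|^q=O(N)$. Markov's inequality with arbitrarily large $q$ proves the claim.

Exchanging the order of summation gives the exact identities

$$
C_b(M-S)b=\frac1N\sum_i(\mu_i+e_i)a_i^T,\qquad a_i=\sum_jw_{ji}T_j-T_i,
$$

$$
C_b(M^T-S)b=\frac1N\sum_i(\mu_i+e_i)\tilde a_i^T,\qquad \tilde a_i=\sum_jw_{ij}T_j-T_i.
$$

Compact support and (10) give $a_i=(c_i-1)T_i+O(h)$ and $\tilde a_i=O(h)$. By (11) and Cauchy–Schwarz,

$$
\frac1N\sum_i(|a_i|^2+|\tilde a_i|^2)\lesssim n^{-2\tau}.
$$

Apply Cauchy–Schwarz to the terms with $\mu_i$, and apply (12) column by column to the terms with $e_i$. Both matrices are $O(n^{-1/2-\tau}+\ell N^{-1/2}n^{-\tau})$. By (9), this proves (8) on the net.

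For (7), note that $b^T(\psi_j-X_j)=O(h)$ and $\sum_iw_{ji}^2\lesssim D_j^{-1}$. Jensen's inequality, (12), (10) and (9) give

$$
\frac1N\sum_j|C_b\psi_j|^2\lesssim\frac1N\sum_ic_i|\mu_i|^2+\frac{\ell^2}N\sum_jD_j^{-1}=o(1).
$$

Hence $N^{-1}\sum_j|\psi_j-P_bX_j|^2=o(1)$. Since $P_b\to P$, this proves (7) on the net.

*Step 3: leave the net.* Moving $b$ by at most $N^{-2}$ moves each kernel argument by $O\{\ell/(N^2h)\}=o(1/N)$. So $K_{ij}$ changes by $O(1/N)$, unless its argument at the net point lies within $1/N$ of the boundary of the support.

The support is convex, so this shell has volume $O(1/N)$. Given $T_j$, the number of exceptional indices $i\ne j$ is therefore binomial with bounded mean. It is at least an integer $r$ with probability at most $O(1)^r/r!$, so it is very likely at most $\ell$.

Marking the new values by primes, we obtain

$$
\sum_i|w'_{ji}-w_{ji}|\le\frac2{D_j}\sum_i|K'_{ij}-K_{ij}|\lesssim\frac\ell{D_j}.
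$$

Thus $|\psi'_j-\psi_j|\lesssim\min(\ell,\ell^2/D_j)$. By (10), both $|M'-M|$ and $N^{-1}\sum_j|\psi'_j-\psi_j|^2$ are $O\{\ell^{d+3}/(Nh^d)\}$. Moving the outer factors $C_b$ and $b$ in (8) costs $O(\ell^2/N^2)$. All these errors are $o(n^{-1/2})$ by (9). ∎

### A.6 Proof of Theorem 1

Let $b=\hat\beta_{\rm sir}$, which is root-$n$ consistent by (3), and let $M=M(b)$. By (7), $M\to P$ and $\bar\psi=N^{-1}\sum_j\psi_j\to0$ in probability.

At a candidate $b'$, criterion (2), divided by $N$, is a constant minus $\mathrm{tr}(P_{b'}H_n)$, where $H_n=M+M^T-S$. So $\hat\beta$ spans the leading $d$ dimensional eigenspace of $H_n$, and $H_n\to2P-I$. By (8) and (5),

$$
C_bH_nb=C_bSb+o_p(n^{-1/2})=\xi_N+o_p(n^{-1/2}).
$$

Apply Lemma 1 to the pair $(H_n,I)$, with $\Lambda=I$ and $\lambda=-1$. It gives $2(\hat\beta_L-b_L)=\xi_N+o_p(n^{-1/2})$.

For the second estimator, $M_c=M-\bar\psi\bar X^T$ and $S_c=S-\bar X\bar X^T$ differ from $M$ and $S$ by $o_p(n^{-1/2})$. Let $\gamma$ be the normalized basis of the leading invariant subspace of $S_c^{-1}M_c$, so that $\hat\beta_{\rm alg}=[S_c\gamma]$. Lemma 1 for the pair $(M_c,S_c)$, with $\Lambda=I$ and $\lambda=0$, gives

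$$
\gamma_L-b_L=C_b(M-S)b+o_p(n^{-1/2})=o_p(n^{-1/2}).
$$

By (6) and (5), applied at $\gamma$, we get $\hat\beta_{{\rm alg},L}=b_L+\xi_N+o_p(n^{-1/2})$. The two variance formulas are (4) at $t=1/2$ and $t=1$. ∎

### A.7 Proof of Theorem 3

The proofs of Theorems 1 and 2 use SIR only through (3) and the identity $E(Ug^T)=B$. We verify these for SAVE.

Put $\hat A_s=\hat\Sigma-\hat\Sigma_s$. It converges in probability to $A_s=I-\mathrm{cov}(X\mid s)$, and $CA_s=0$ by (C0). Thus $H=\sum_sp_sA_s^2$ satisfies $CH=0$ and $H\beta=\beta\Lambda$, where $\Lambda$ has positive eigenvalues by the rank assumption. Expanding the two sample covariances gives

$$
C\hat A_s\beta=\frac1n\sum_{i\le n}V_ir_{si}^T+o_p(n^{-1/2}),\qquad
r_{si}=U_i-\frac{1\{s(Y_i)=s\}}{p_s}\{U_i-E(U\mid s)\}.
$$

Here $E(Ur_s^T)=B-\mathrm{cov}(U\mid s)=\beta^TA_s\beta$. Insert $I=\beta B^{-1}\beta^T+C^T(CC^T)^{-1}C$ between the two factors of $\hat A_s^2$. Since $C\hat A_sC^T=o_p(1)$,

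$$
C\hat A_s^2\beta=(C\hat A_s\beta)B^{-1}\beta^TA_s\beta+o_p(n^{-1/2}).
$$

Lemma 1 now gives (3) with $g^T=\sum_sp_sr_s^TB^{-1}\beta^TA_s\beta\Lambda^{-1}$. Finally,

$$
E(Ug^T)=\sum_sp_s\beta^TA_sPA_s\beta\Lambda^{-1}=\beta^TH\beta\Lambda^{-1}=B. \qquad ∎
$$
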